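# Which Distributed Bayesian Filters Forget Their Priors?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian filter for a finite hidden Markov model (HMM) with positive transition probabilities forgets its initial belief exponentially fast. This work asks which rules for combining beliefs preserve this property over a network. We show that geometric averaging does, and that no other analytic, symmetric, homogeneous mean does. For every other such mean, including the arithmetic one, and for every likelihood exponent, we construct a correctly specified two-agent model in which the filter is chaotic. The model has positive transition probabilities and bounded log-likelihoods. Nevertheless, the filter has a positive Lyapunov exponent, and any two distinct initial beliefs driven by the same data almost surely fail to merge. For arithmetic averaging, we also prove forgetting whenever the transition matrix is positive and has rank at most two. Rank three permits several steady states if the exponent differs from one.

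## I. Introduction

Agents that track a changing state rarely know the right prior. For a single Bayesian filter with positive transition probabilities, this does not matter in the long run, because two copies that process the same observations merge exponentially fast.

Kayaalp, Bordignon, Vlaski, Matta, and Sayed [1] introduced a networked filter, the diffusion HMM strategy. Each agent propagates its belief through the transition model, multiplies by its likelihood raised to a power $\gamma$, and takes a geometric average (GA) with its neighbors. They also consider a variant with arithmetic averaging (AA). Their simulations favor neither rule outright: AA is closer to the centralized posterior, while GA makes fewer errors.

We ask whether the combination rule can decide if the filter forgets its prior at all. One might expect that it cannot, since every local filter is contractive and averaging brings the agents together. We show that GA is in fact the only safe choice in a large class of means. The contributions are as follows:

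- In Sec. IV-A, we show that GA forgets exponentially fast, for any number of states and any strongly connected network.
- In Sec. IV-B, we prove the main result. For every other mean in the class and every $\gamma>0$, some correctly specified model makes the filter chaotic. This covers two agents that apply Bayes' rule exactly and then average their posteriors.
- In Sec. V, we examine AA more closely. We identify models on which it always forgets, and show that for $\gamma\neq1$ the prior can determine the steady-state error.

## II. Related Work

### A. Filter Stability

Exponential forgetting for a single finite-state filter is classical [2], [3], and follows from Birkhoff's contraction theorem [4] when the transition matrix is positive. The well-known failures of forgetting for ergodic signals use vanishing likelihoods [5] or infinite-dimensional models [6]. Our examples have neither feature.

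For networks, [7] bounds the tracking error of a filter based on logarithmic pooling. The closest work is [1], which bounds the asymptotic risk of GA independently of the initial beliefs. It also proves convergence to a unique steady-state law for two states and Gaussian observations. We are not aware of an earlier example of instability caused by the combination rule, or of a characterization of the stable rules.

Our proof borrows two ideas from random dynamical systems. The first is that noise turns strong expansion on most of the phase space into a positive Lyapunov exponent [8], [9]. The second is to control two nearby trajectories through a negative power of their distance [10].

### B. Social Learning and Opinion Pooling

When the state is fixed and identifiable, AA and GA both learn it, and they differ in speed [11]. Learning persists for much wider families of rules [12], [13]. Our results show a qualitative difference between the rules once the state moves.

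Genest [14] characterized logarithmic pooling by the requirement that pooling commute with Bayesian updating; see [15] for a survey. That requirement is an identity for one step. Forgetting is an asymptotic property along typical data, and a rule that violates the identity may still forget, as AA does for two states.

**Notation:** Functions act on vectors entrywise, $\odot$ is the entrywise product, and $\langle\cdot,\cdot\rangle$ is the usual inner product. Let $V$ be $\mathbb R^\Theta$ modulo constant vectors, with norm $\|f\|=\max f-\min f$. We identify a positive belief $\mu$ with $\log\mu\in V$. The Hilbert distance is $d(\mu,\mu')=\|\log\mu-\log\mu'\|$. The letter $C$ denotes constants that may change from line to line.

## III. Problem Formulation

The hidden state is a Markov chain on a set $\Theta$ of $H$ elements, with transition matrix $T=[T(\theta|\theta')]$. At time $i$, agent $k\in\{1,\dots,K\}$ observes $\xi_{k,i}$, which has density $L_k(\cdot|\theta)$ when the current state is $\theta$. The agents use the true $T$ and $L_k$.

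**Assumption 1 (Observations).** Given the state sequence, the observations are independent across agents and time. Moreover, $|\log L_k(\xi|\theta)|\le C_L$ for all $k$, $\xi$, and $\theta$.

**Assumption 2 (Network and chain).** The weights $a_{\ell k}\ge0$ satisfy $\sum_\ell a_{\ell k}=1$. The matrices $A=[a_{\ell k}]$ and $T$ are primitive.

We call a model *regular* if Assumption 1 holds and every entry of $T$ is positive. Such a model meets all the conditions on the chain and likelihoods in [1, Theorem 1].

Starting from positive beliefs, each agent computes

$$\eta_{k,i}=T\mu_{k,i-1}\quad\text{(Evolve)},\qquad \psi_{k,i}\propto L_k(\xi_{k,i}|\cdot)^\gamma\odot\eta_{k,i}\quad\text{(Adapt)}.\tag{1}$$

The two combination steps considered in [1] are

$$\mu_{k,i}\propto\prod_\ell\psi_{\ell,i}^{\,a_{\ell k}}\quad\text{(GA)},\qquad \mu_{k,i}=\sum_\ell a_{\ell k}\psi_{\ell,i}\quad\text{(AA)}.\tag{2}$$

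Our negative results need only two agents with equal weights. These agents hold a common belief, and we allow the general rule

$$\mu_i(\theta)\propto G\big(\psi_{1,i}(\theta),\psi_{2,i}(\theta)\big).\tag{3}$$

**Assumption 3 (Mean).** The function $G:(0,\infty)^2\to(0,\infty)$ is real-analytic, symmetric, nondecreasing in each argument, and homogeneous of degree one, with $G(1,1)=1$.

Examples include the geometric mean and all power means $((x^p+y^p)/2)^{1/p}$ with $p\neq0$.

A prime on a belief denotes a second run with the same observations. We say that a strategy *forgets* on a model if $\max_k\|\mu_{k,i}-\mu'_{k,i}\|_1\to0$ in probability for all positive initial beliefs.

## IV. Forgetting of Initial Beliefs

### A. Geometric Averaging

The first result adapts the single-agent arguments of [2], [3].

**Theorem 1 (Geometric averaging forgets).** *Under Assumptions 1 and 2, for every $\gamma>0$ there is $\varrho<1$ such that GA satisfies*

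$$\max_k d(\mu_{k,i},\mu'_{k,i})\le C\varrho^{\,i}\tag{4}$$

*for all observation sequences. The constant $C$ may depend on the initial beliefs.*

*Proof.* See Appendix A. ∎

### B. All Other Means

For rule (3), let $\Phi_i:V\to V$ be the random map that sends $\log\mu_0$ to $\log\mu_i$.

**Theorem 2 (Chaos).** *Let $\gamma>0$, and let $G$ satisfy Assumption 3 and differ from the geometric mean. There are a regular two-agent model and constants $c_0,\delta>0$ such that the following hold for every initial law of the state and every positive $\mu_0$.*

*(a) For every nonzero $f\in V$, almost surely*

$$\liminf_{i\to\infty}\frac1i\log\|D\Phi_i(\mu_0)f\|\ge c_0.$$

*(b) For every positive $\mu_0'\neq\mu_0$,*

$$\limsup_{i\to\infty}\|\mu_i-\mu_i'\|_1\ge\delta\ \text{ a.s.},\qquad \liminf_{i\to\infty}\mathbb P\big(\|\mu_i-\mu_i'\|_1\ge\delta\big)\ge0.99.$$

*Proof.* See Appendix D, which relies on Appendices B and C. ∎

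**Corollary 1 (Characterization).** *Fix any $\gamma>0$. A mean satisfying Assumption 3 forgets on every regular two-agent model if, and only if, it is the geometric mean.*

We comment on the mechanism and scope of Theorem 2.

- **Role of cooperation:** In the same model, the centralized filter forgets, and so does each agent operating alone. The instability comes from the combination step.
- **Feedback:** The two agents normalize (1) by different constants, both depending on the prior. Under GA these constants cancel. Under any other mean their ratio survives, so the belief in one state can change the odds between two others.
- **Spurious evidence:** Feedback could be harmless if the data kept the affected states improbable. We show that the filter can be made to raise the belief in false states at a steady rate, even for AA with $\gamma=1$. Together, the two effects let the model program the filter to iterate a rapidly oscillating map (Lemma 4).
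- **Scope:** The theorem concerns guarantees that hold for all models. Our state spaces are large, and we do not estimate $c_0$ or $\delta$.

## V. Arithmetic Averaging

The simulations in [1] use two states. The next result shows that AA is stable there, and describes what can happen beyond that case.

**Theorem 3 (Memory under AA).**

*(a) On any network and for any $\gamma>0$, AA satisfies (4) for every regular model with $\operatorname{rank}T\le2$.*

*(b) Let $\gamma\neq1$ and $0<\delta<1/2$. There are a regular two-agent model with $\operatorname{rank}T=3$, a set $\mathcal S\subset\Theta$ of stationary probability at least $1-\delta$, and two nonempty open sets of initial beliefs with the following property. For all observations and all $i$, we have $\mu_i(\mathcal S)\ge1-\delta$ from the first open set and $\mu_i(\mathcal S)\le\delta$ from the second.*

*(c) Let $\gamma=1$. On any network and for every regular model, any two runs satisfy $\liminf_i\max_k\|\mu_{k,i}-\mu'_{k,i}\|_1=0$ almost surely.*

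*Proof.* See Appendix E. ∎

Part (b) includes $\gamma=K=2$, for which GA reproduces the centralized filter [1]. Suppose that the agents must decide whether the state lies in $\mathcal S$. Under AA, their long-run error probability is at most $\delta$ for some priors and at least $1-\delta$ for others.

Part (c) rules out such permanent separation when $\gamma=1$. In the corresponding model of Theorem 2, two runs therefore come arbitrarily close and separate again infinitely often.

## VI. Concluding Remarks

We characterized geometric averaging by a dynamical property: among the means of Assumption 3, it alone guarantees that a distributed Bayesian filter forgets its prior. We have not determined the smallest number of states for which AA with $\gamma=1$ fails to forget. Theorem 3 shows that it is at least three. Nonsmooth rules, such as the minimum, are also outside our analysis.

## Appendix A: Proof of Theorem 1

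Choose $n$ so that $A^n$ and $T^n$ are positive, and let $a$ be the smallest entry of $A^n$. Put $B_i=\max_{k,\theta}(-\log\mu_{k,i}(\theta))$.

The normalizing sum of GA is at most one. Hence, whenever $T(\theta|\theta')>0$,

$$-\log\mu_{k,i}(\theta)\le-\sum_\ell a_{\ell k}\log\mu_{\ell,i-1}(\theta')+C.$$

In particular, $B_{i+1}\le B_i+C$. Iterating the inequality along an $n$-step path that starts at a mode of $\mu_{1,i}$ gives $B_{i+n}\le(1-a)B_i+C$. Thus $B_i$ stays below a model constant $B_\infty$ after a time that depends only on an upper bound for $B_0$.

Join the two initial conditions by a segment in $V^K$. Tangent vectors evolve according to

$$f_{k,i}=\sum_\ell a_{\ell k}R_{\ell,i}f_{\ell,i-1},\qquad R_{\ell,i}(\theta,\theta')=\frac{T(\theta|\theta')\mu_{\ell,i-1}(\theta')}{\eta_{\ell,i}(\theta)}.$$

The matrices $R_{\ell,i}$ are row-stochastic, so $\max_k\|f_{k,i}\|$ never increases. Eventually $R_{\ell,i}\ge e^{-B_\infty}T$ entrywise, uniformly along the segment. Every product of $n$ such matrices has entries at least some $c>0$, and so contracts $\|\cdot\|$ by the factor $1-c$. Averaging over paths of agents preserves this bound. Integrating along the segment gives (4). ∎

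## Appendix B: Auxiliary Lemmas

In Appendices B–D, $G$ is not the geometric mean. Define

$$g(x)=G(x,1),\qquad h(t)=\frac{d}{dt}\log g(e^t).$$

Monotonicity and homogeneity give $0\le h\le1$. Symmetry gives $g(x)=xg(1/x)$, so $h-\frac12$ is odd. Since $G$ is not geometric, $h$ is not constant. Therefore

$$h(t)=\tfrac12+at^{2j+1}+O(t^{2j+2})\quad\text{for some }a\neq0,\ j\ge0.\tag{5}$$

Consider one step of (3). Put $v=\log\psi_2\in V$ and $\lambda=\gamma\log(L_1/L_2)\in V$. Then

$$\log\mu=\Psi_\lambda(v):=v+\log g(e^u),\qquad u=\log\frac{\psi_1}{\psi_2}=\lambda-\log\langle\psi_2,e^\lambda\rangle.\tag{6}$$

**Lemma 1 (Combination step).** *The map $\Psi_\lambda$ is a diffeomorphism of $V$, with derivative*

$$Jf=f-\langle\psi_1-\psi_2,f\rangle\,h(u).\tag{7}$$

*It multiplies distances by factors between $e^{-\|\lambda\|}$ and $2$.*

*Proof.* Differentiating (6) gives (7). Since $\psi_1\ge e^{-\|\lambda\|}\psi_2$, we have $|\langle\psi_1-\psi_2,f\rangle|\le(1-e^{-\|\lambda\|})\|f\|$. Also $\|h(u)\|\le1$. Hence $\Psi_\lambda$ is the identity plus a map with Lipschitz constant at most $1-e^{-\|\lambda\|}$. ∎

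Fix $\beta>0$ with $\gamma\beta\le1/8$. A *jitter* is an observation $\zeta\in[-1,1]^\Theta$ whose density in state $\theta$ is proportional to $e^{\beta\zeta(\theta)}$. Its normalizing constant does not depend on $\theta$. The next lemma shows that one jittered step keeps a tangent vector from aligning too closely with the directions that will later be contracted.

**Lemma 2 (Random directions).** *Let $\bar\eta$ be a positive belief, and let $\zeta_1,\zeta_2$ be independent jitters drawn in a fixed state. Put $\psi_k\propto\bar\eta\odot e^{\gamma\beta\zeta_k}$, and define $\mu$ and $J$ by (6)–(7). For every $f$ with $\|f\|=1$ and every measurable family of nonzero linear maps $U(\mu)$ on $V$,*

$$\mathbb E\log\frac{\|U(\mu)Jf\|}{\|U(\mu)\|}\ge-C\big(1+\|\log\bar\eta\|\big),$$

*where $C$ depends only on $G,H,\beta,\gamma$.*

*Proof.* The pair $(\lambda,v)$ has a bounded density on $V^2$. By Lemma 1, so does $(\lambda,\log\mu)$, with a bound independent of $\bar\eta$. This density is supported where $\|\lambda\|\le1$ and $d(\mu,\bar\eta)\le1$. The quantity

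$$\Xi(\lambda,\mu)=\log\frac{2\|U(\mu)\|}{\|U(\mu)Jf\|}$$

is nonnegative. It therefore suffices to prove, for each fixed $\mu$, that

$$\int_{\|\lambda\|\le1}\Xi(\lambda,\mu)\,d\lambda\le C\big(1-\log\min\mu\big).\tag{8}$$

Let $\chi(t)=(e^t-1)/g(e^t)$. Then $\chi(0)=0$ and $\chi'(t)=[e^t(1-h(t))+h(t)]/g(e^t)>0$. Moreover,

$$\psi_1-\psi_2=Z^{-1}\mu\odot\chi(u),\qquad Z=\langle\mu,1/g(e^u)\rangle.$$

Thus $u$ is the unique representative of $\lambda$ with $\langle\mu,\chi(u)\rangle=0$. By the implicit function theorem, this equation defines $u$ analytically in $(\lambda,\mu)$, including on the boundary of the simplex. It gives $u=\lambda-\langle\mu,\lambda\rangle+O(\|\lambda\|^2)$.

Choose a functional $w$ on $V$, that is, a vector with zero sum, of dual norm one and satisfying $\|U(\mu)x\|\ge\|U(\mu)\|\,|\langle w,x\rangle|$ for all $x$. Represent $f$ so that $\langle\mu,f\rangle=0$, and write $\mu\odot f=\alpha b$ with $\alpha>0$ and $\|b\|_1=1$. Then $b$ has zero sum and $\alpha\ge\min\mu$. By (7), $|\langle w,Jf\rangle|\ge\alpha|\phi(\lambda)|$, where

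$$\phi(\lambda)=\alpha_0-\alpha_1Z^{-1}\langle b,\chi(u)\rangle\langle w,h(u)\rangle$$

and $(\alpha_0,\alpha_1)$ is the unit vector proportional to $(\langle w,f\rangle,\alpha)$.

Now let the parameters $(\mu,b,w,\alpha_0,\alpha_1)$ range over the compact set given by these normalizations, with $\mu$ in the closed simplex. We claim that $\phi$ never vanishes identically. Since $\phi(0)=\alpha_0$, it is enough by analyticity to check that neither inner product vanishes identically.

The first inner product equals $\langle b,\lambda\rangle+O(\|\lambda\|^2)$. For the second, pick states with $w(\theta)>0>w(\theta')$. There is a nonzero vector $x$ supported on them with $x(\theta)\ge0\ge x(\theta')$ and $\langle\mu,x\rangle=0$. Along $\lambda=tx$, (5) gives

$$\langle w,h(u)\rangle=at^{2j+1}\langle w,x^{2j+1}\rangle+O(t^{2j+2}),\qquad\langle w,x^{2j+1}\rangle>0.$$

This proves the claim.

Consequently, near each $\lambda$ and each parameter value, either $\phi$ or one of its directional derivatives of some order $q\ge1$ is bounded away from zero. The sublevel set estimate [16] states that $|\phi^{(q)}|\ge c$ on an interval implies that $\{|\phi|\le t\}$ has length at most $C_q(t/c)^{1/q}$. By Fubini's theorem and compactness, $\int_{\|\lambda\|\le1}|\log|\phi||\,d\lambda$ is bounded uniformly in the parameters. This proves (8). ∎

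## Appendix C: Construction of a Periodic Model

We first build a model that contains zeros. Appendix D makes it regular.

The state space is a disjoint union of *phases* $\Theta_0,\dots,\Theta_{n-1}$, with $\Theta_0=\{r,s\}$. The transition matrix $T_0$ visits the phases cyclically. In $\Theta_0$, both agents observe the symbol $\star$. Every other phase has its own finite alphabet, so observations reveal the phase.

Outside $\Theta_0$, a state carries a *label* and an auxiliary *tag*. The label is drawn on leaving $\Theta_0$ and stays fixed until the chain returns. The state $r$ always leads to a label also called $r$, which always leads back to the state $r$. The *weight* of a label is its total belief, up to a factor common to all labels.

The symbols of a cycle are *admissible* if they have positive probability when the cycle starts at $r$. All models below have the following property.

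**(P)** Along admissible symbols, and from any belief on $\Theta_0$, all normalizing constants are positive. Unless $G$ is arithmetic, the observed symbols also have positive likelihood at every state of the current phase.

**Lemma 3 (Reweighting).** *Assign a positive factor to each label, with factor one for $r$. There is a block of phases that multiplies the weights by these factors whenever the symbols are admissible.*

*Proof.* Factors $b_z\in(0,1]$ with $b_r=1$ are easy to obtain. Under label $z$, let each agent observe $0$ with probability $b_z^{1/\gamma}$, and $1$ otherwise. The only admissible pair is $(0,0)$. It gives $\psi_1=\psi_2$ and multiplies the weights by $b_z$.

It remains to multiply all labels other than $r$ by some fixed number greater than one, since that operation can be repeated.

*Case 1: $G$ is arithmetic and $\gamma=1$.* Use two phases with symbols $\{1,2,3\}$. Under label $r$, the tag is a uniform ordered pair of distinct symbols, and agent $k$ observes its $k$th entry. Between the two phases, the entries are swapped with probability $1/2$. Under every other label, the tag is one uniform symbol, which both agents observe in both phases.

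Suppose that the agents first observe $j\neq j'$. Every label predicts each symbol with probability $1/3$, so the weights do not change. Given label $r$, the combined belief puts mass $1/2$ on $(j,j')$ and $1/4$ on each of $(j,j'')$ and $(j'',j')$, where $j''$ is the third symbol. Given any other label, it puts mass $1/2$ on each of $j$ and $j'$.

In the second phase, each agent observes $j$ or $j'$. The predictive probability is $3/8$ under $r$ and $1/2$ under the other labels. The latter therefore gain the factor $4/3$.

*Case 2: all other pairs $(G,\gamma)$.* Use one phase with a fresh uniform tag $(\sigma_1,\sigma_2)\in\mathbb Z_q^2$. Assign to each label a positive vector $x\in\mathbb R^{q}$ whose entries have average one. Agent $k$ observes $\xi\in\mathbb Z_q$ with probability $x_{\xi-\sigma_k}/q$. The two normalizing constants in (1) are equal. Thus, whatever is observed, the label's weight is multiplied by

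$$\Omega(x)=q^{-2}\sum_{j,j'}G(x_j^\gamma,x_{j'}^\gamma).$$

The all-ones vector has $\Omega=1$. If some $x$ has $\Omega(x)\neq1$, use these two vectors, assigning the one with the smaller value to $r$.

Suppose instead that $\Omega\equiv1$ for every $q$. Appending an entry $1$ to $x$ gives $\sum_jg(x_j^\gamma)=q$. Moving mass between two entries then shows that $t\mapsto g(t^\gamma)$ has constant derivative. Hence $g(t)=a_0+a_1t^{1/\gamma}$, where $a_1\neq0$ because $h(0)=1/2$. Symmetry requires

$$a_0+a_1t^{1/\gamma}=a_0t+a_1t^{1-1/\gamma}.$$

Either $\gamma=1$ and $G$ is arithmetic, or $\gamma=2$ and $G$ is geometric. Both possibilities are excluded. ∎

Write $y=\log(\mu(s)/\mu(r))$ and $p=e^y/(1+e^y)$.

**Lemma 4 (Programming the filter).** *There is an interval $I=[y_\circ-3\rho,y_\circ+3\rho]$, with $0<\rho\le1$, that has the following property. Let $F_\circ:\mathbb R\to[y_\circ-\rho,y_\circ+\rho]$ be smooth. Then there is a periodic model in which every admissible cycle acts by one smooth map $y\mapsto F(y)$, where $F$ is as close as desired to $F_\circ$ in $C^2(I)$ and*

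$$\min\{y+2,\ y_\circ-2\rho\}\le F(y)\le y_\circ+2\rho\qquad(y\in\mathbb R).\tag{9}$$

*The model satisfies (P), and $r$ is accessible from $s$.*

*Proof.* We need one more type of phase, which we call a *probe*. Under label $z$, agent 1 observes $0$ with probability $b_z^{1/\gamma}$, where $b_z\in(0,1]$ and $b_r=1$. Agent 2 always observes $0$. On admissible symbols, the weight of $z$ relative to $r$ is multiplied by $g(b_z/m)/g(1/m)$, where $m$ is the average of $b_z$ under the current belief.

Choose $b\in(0,1)$ so that $\log b$ is not a period of the nonconstant function $h$. Define

$$\omega(p)=\frac{g(b/m)}{g(1/m)},\qquad m=1-(1-b)p.$$

The derivative of $\log\omega$ with respect to $\log m$ is $h(-\log m)-h(\log b-\log m)$. By analyticity, it does not vanish on any interval. Choose $I$ so that $d\omega/dy\neq0$ on a neighborhood of $I$.

On $I$, the variable $y$ is then a smooth function of $\omega/(1+\omega)$. Extend this function smoothly to $Y:[0,1]\to\mathbb R$, and put

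$$Q_j=\binom qj,\qquad P_j=Q_je^{F_\circ(Y(j/q))},\qquad P(\omega)=\sum_{j=0}^qP_j\omega^j,\qquad Q(\omega)=(1+\omega)^q.$$

The ratio $P/Q$ is the Bernstein polynomial of $e^{F_\circ\circ Y}$, evaluated at $\omega/(1+\omega)$. It always lies in $[e^{y_\circ-\rho},e^{y_\circ+\rho}]$. Bernstein polynomials of a smooth function converge in $C^2[0,1]$ [17], so we can fix $q$ such that $\log(P/Q)$ is close to $F_\circ$ in $C^2(I)$.

Use the labels $r,c_1,\dots,c_q,e_0,\dots,e_q$, a small number $\tau$, and a large number $M$. Scale the weights throughout so that $r$ has weight $1-p$. The cycle is as follows, with all multiplications supplied by Lemma 3.

1. Send $s$ to a uniform label other than $r$. Reweight so that each of these labels has weight $\tau p$.
2. For $j=1,\dots,q$, multiply the weight of $c_j$ by $1/\tau$. Apply a probe with $b_z=b$ on $\{c_j,e_j,\dots,e_q\}$ and $b_z=1$ elsewhere. Then multiply the weight of $c_j$ by $\tau$.
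3. Multiply the weight of each $e_j$ by $M(P_j+Q_j)/\tau$.
4. Send $e_j$ to $s$ with probability $P_j/(P_j+Q_j)$, and to $r$ otherwise. Send all other labels to $r$.

Just before the $j$th probe, $c_j$ has weight exactly $p$, and all labels except $r$ and $c_j$ have weight $O(\tau)$. The probe therefore multiplies the selected weights by $\omega(p)+O(\tau)$. After step 2, $e_j$ has weight $\tau p(\omega^j+O(\tau))$ and $c_j$ has weight $\tau p\,O(1)$. These error bounds hold in $C^2[0,1]$, because the multipliers are smooth in $(p,\tau)$ up to $\tau=0$. It follows that

$$e^{F(y)}=\frac{P(\omega)+O(\tau)}{Q(\omega)+O(\tau)+e^{-y}/M},$$

uniformly in $M\ge1$. Taking $\tau$ small and $M$ large gives the approximation on $I$.

For small $\tau$, the same formula shows that for all $y$,

$$e^{-y_\circ-3\rho/2}\le e^{-F(y)}\le e^{-y_\circ+3\rho/2}+Ce^{-y}/M.$$

This gives the upper bound in (9). If $F(y)<y_\circ-2\rho$, it also gives $(1-e^{-\rho/2})e^{-F(y)}\le Ce^{-y}/M$. Hence $F(y)\ge y+2$ when $M$ is large. ∎

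## Appendix D: Proof of Theorem 2

**The model.** Put $\beta=\rho/(8\gamma)$, and attach an independent jitter to every observed $\star$. On beliefs supported by $\Theta_0$, the two jitters act by a map $y\mapsto S_\zeta(y)$.

Let $z_k=\gamma\beta(\zeta_k(s)-\zeta_k(r))$. By (6), $S_\zeta(y)-y$ lies between $z_1$ and $z_2$. Together with Lemma 1, this gives

$$|S_\zeta(y)-y|\le\rho/4,\qquad S_\zeta'(y)\ge1/2.\tag{10}$$

For fixed $z_1-z_2$, the derivative of $S_\zeta(y)$ in $z_2$ is also at least $1/2$. Hence $S_\zeta(y)$ has a density bounded by a constant $B$ that depends only on $\beta$ and $\gamma$.

Apply Lemma 4 with $F_\circ(y)=y_\circ+\rho\sin(Ry)$. The interval $I$ is covered by finitely many intervals on each of which $|F_\circ'|$ or $|F_\circ''|$ is bounded away from zero. Uniformly over all sufficiently close approximations $F$, we therefore have

$$\operatorname{Leb}\{y\in I:|F'(y)|\le t\}\le Ct.\tag{11}$$

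In particular, $\log|F'|\to\log|F_\circ'|$ in $L^1(I)$ as the approximation improves. The integral $\int_I|\log|\cos Ry||\,dy$ is bounded over $R\ge1$. We may thus choose $R$, and then $F$, so that

$$\mathbb E\log|F'(X)|\ge3\quad\text{for every random }X\in I\text{ with density at most }B.\tag{12}$$

Fix this periodic model. To make it regular, set

$$T=(1-\varepsilon)T_0+\varepsilon T_1,\qquad T_1=\tfrac12\big(\mathrm{Id}+H^{-1}\mathbb 1\mathbb 1^{\mathsf T}\big).$$

Also replace each agent's symbol, independently with probability $\varepsilon'=\varepsilon^{2+2/\gamma}$, by a uniform symbol from the union of the alphabets. A jitter is attached whenever the resulting symbol is $\star$. This regular model generates the data and is the one used by the agents.

Write $\Lambda=\log(1/\varepsilon)$. Until the last step of the proof, constants are independent of $\varepsilon$, which is taken small.

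**One step.** After one step, every belief lies in a ball $\mathcal K=\{\|\log\mu\|\le C\Lambda\}$. On such a ball, the Hilbert and $\ell_1$ distances agree within factors $\varepsilon^{\pm C}$. The determinant of $T$ is a polynomial in $\varepsilon$ that is nonzero at $\varepsilon=1$. Hence $T$ is invertible for small $\varepsilon>0$, and its inverse has norm at most $\varepsilon^{-C}$.

The evolution step does not increase $d$, and the adaptation step is a translation in $V$. Lemma 1 therefore shows that every step $\mu\mapsto\mu^+$ satisfies

$$\varepsilon^Cd(\mu,\mu')\le d(\mu^+,\mu'^+)\le2d(\mu,\mu')\qquad(\mu,\mu'\in\mathcal K).\tag{13}$$

**One admissible cycle.** In ordinary coordinates, a step has the form $\mu\mapsto W\odot T\mu$, where

$$W(\theta)\propto G\big(L_1^\gamma(\theta)/m_1,\ L_2^\gamma(\theta)/m_2\big),\qquad m_k=\langle L_k^\gamma,T\mu\rangle.$$

Suppose that the symbols are admissible. Outside the observed phase, both arguments of $G$ contain the factor $(\varepsilon')^\gamma\le\varepsilon^2$, which comes out by homogeneity. Inside that phase, $L_k^\gamma$ differs from its periodic value by $O(\varepsilon^2)$.

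By (P), the multipliers $W$ and the whole cycle map are therefore within $O(\varepsilon)$ in $C^1$ of their periodic versions. This holds uniformly in the jitters, on a fixed neighborhood $\mathcal O$ of the closed edge of beliefs supported by $\Theta_0$.

Let $o$ be the vector of masses outside $\Theta_0$. The periodic cycle discards $o$ in its first step, so on $\mathcal O$ it acts as

$$(y,o)\mapsto\big(S_\zeta(F(y)),\,0\big).\tag{14}$$

Whenever both agents observe $\star$, the new belief lies in $\mathcal O$, regardless of the previous belief. Indeed, $\eta(r)\ge\varepsilon/(2H)$, while $W(\theta)/W(r)=O(\varepsilon^2)$ outside $\Theta_0$.

We also need a relative estimate when $\mu(s)$ is very small. Let $p^0$ be the mass of $s$ after the periodic cycle, started at $\mu\in\mathcal O$. No path of $T_0$ leads from $r$ to $s$. Hence $p^0=\mu(s)\Pi$, where $\Pi$ sums the products of transition probabilities and multipliers over the $n$-step paths from $s$ to $s$. By (9)–(10), $\Pi$ and $1-p^0$ are bounded away from zero.

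In the regular model, the same paths contribute at least $\mu(s)(\Pi-O(\varepsilon))\ge(1-O(\varepsilon))p^0$. All other paths contribute nonnegative amounts. Thus the log-odds $y^+$ after the cycle is at least $S_\zeta(F(y))-O(\varepsilon)$. With (9), (10), and the uniform approximation, this gives

$$\min\{y+1,\ y_\circ-3\rho\}\le y^+\le y_\circ+3\rho.\tag{15}$$

**Expansion on average.** Put $N=\lceil\Lambda^3\rceil$. We claim that, for small $\varepsilon$,

$$\mathbb E\log\|D\Phi_N(\mu)f\|\ge1\tag{16}$$

for every initial hidden state, every $\mu\in\mathcal K$, and every $f$ with $\|f\|=1$.

Let $\mathcal E$ be the event that, during the first $N$ steps, no transition is drawn from $T_1$, no symbol is replaced, and the chain visits $r$ at some time in $[1,C_1\Lambda]$. Under $T_0$, the hitting time of $r$ has exponential tails. For a suitable $C_1$, we thus have $\mathbb P(\mathcal E^c)\le4N\varepsilon$.

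Condition on $\mathcal E$, on the hidden path, and on all symbols. The jitters remain independent. After the first visit to $r$, all cycles are admissible. At that visit $y\ge-C\Lambda$, so (15) forces $y$ into $I$ within $C\Lambda$ cycles and keeps it there.

Fix a time $i_0\le C\Lambda$ at the end of a cycle, chosen independently of the jitters, such that this has happened by time $i_0-n$. Let $U(\mu_{i_0})$ be the derivative of the filter from time $i_0$ to time $N$.

Use (13) before time $i_0$. At time $i_0$, condition on all other jitters and apply Lemma 2. The common likelihood of $\star$ is absorbed into $\bar\eta$, and $\|\log\bar\eta\|\le C\Lambda$. We obtain

$$\mathbb E\log\|D\Phi_N(\mu)f\|\ge\mathbb E\log\|U(\mu_{i_0})\|-C\Lambda^2.\tag{17}$$

Let $y_j$ be the log-odds at time $i_0+jn$, and put $\tilde y_j=S_{\zeta}(F(y_{j-1}))$, using the jitters of that time. Given the past, $\tilde y_j$ lies in $I$ and has density at most $B$. Also $|y_j-\tilde y_j|\le C\varepsilon$. Put $N'=\lfloor(N-i_0)/n\rfloor$. By (11), the event

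$$|F'(\tilde y_j)|\ge\sqrt\varepsilon\quad\text{for all }0\le j<N'\tag{18}$$

fails with probability at most $CN\sqrt\varepsilon$.

By (14), the cycle that starts from $y_j$ has derivative

$$(\dot y,\dot o)\mapsto\big(S_\zeta'(F(y_j))F'(y_j)\dot y,\ 0\big)+O(\varepsilon)\big(|\dot y|+\|\dot o\|_1\big).$$

On (18), this map preserves the cone $\|\dot o\|_1\le|\dot y|$ and multiplies $|\dot y|$ there by at least $|F'(\tilde y_j)|/4$. Changing coordinates at the two ends, and treating the last incomplete cycle by (13), costs a factor $\varepsilon^C$. Therefore

$$\log\|U(\mu_{i_0})\|\ge\sum_{j=0}^{N'-1}\log\frac{|F'(\tilde y_j)|}{4}-C\Lambda.$$

When (18) fails, the same inequality holds with $CN\Lambda$ in place of $C\Lambda$. This follows from (13), since the sum is at most $CN$.

By (12), each summand has expectation at least $3-\log4>1$. Thus the left side of (17) is at least $N/n-C\Lambda^2$. Removing the conditioning and using (13) on $\mathcal E^c$ gives the lower bound

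$$(1-4N\varepsilon)(N/n-C\Lambda^2)-CN^2\Lambda\varepsilon.$$

This tends to infinity as $\varepsilon\to0$, which proves (16).

**Conclusion.** Fix $\varepsilon$ so that (16) holds. The first step is injective, has invertible derivative, and lands in $\mathcal K$. Over subsequent blocks of $N$ steps, the increments of $\log\|D\Phi_i(\mu_0)f\|$ are bounded. Their conditional means, given past states and observations, are at least one. The strong law for bounded martingale differences proves (a) with $c_0=1/N$.

For (b), put $d_i=d(\mu_i,\mu_i')>0$ and $X_i=\log(d_{i+N}/d_i)$ for $i\ge1$. The variables $X_i$ are uniformly bounded by (13). The $N$-step maps have uniformly bounded second derivatives and uniformly invertible first derivatives on $\mathcal K$. Hence (16) yields $\delta_0>0$ such that

$$\mathbb E[X_i\mid\text{past}]\ge1/2\quad\text{whenever }d_i\le\delta_0.$$

On the event that $d_i\le\delta_0$ for all large $i$, the same strong law would give $\log d_i\to\infty$. This event must have probability zero, so $\limsup_i d_i\ge\delta_0$ almost surely.

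For small $a>0$, Taylor expansion gives $\mathbb E[e^{-aX_i}\mid\text{past}]\le1-a/4$ whenever $d_i\le\delta_0$. Using (13) when $d_i>\delta_0$, we get

$$\mathbb E\,d_{i+N}^{-a}\le(1-a/4)\,\mathbb E\,d_i^{-a}+C.$$

The distances $d_1,\dots,d_N$ have a positive deterministic lower bound. Therefore $\limsup_i\mathbb E\,d_i^{-a}\le4C/a$, independently of the initial beliefs. Markov's inequality and the equivalence of the two distances on $\mathcal K$ complete the proof. ∎

## Appendix E: Proof of Theorem 3

**Part (a).** Rank one is immediate. In rank two, the columns of $T$ lie on a segment in the open simplex. Extending it slightly, we can write

$$T(\cdot|\theta)=(1-t(\theta))\nu_0+t(\theta)\nu_1,\qquad t(\theta)\in[\alpha,1-\alpha],$$

with positive beliefs $\nu_0,\nu_1$ and $\alpha>0$. Then $\eta_{k,i}=(1-p_{k,i})\nu_0+p_{k,i}\nu_1$, where

$$p_{k,i+1}=\sum_\ell a_{\ell k}q_\ell,\qquad q_\ell=\langle\psi_{\ell,i},t\rangle.$$

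The vector $(1-q_\ell,q_\ell)$ is proportional to the image of $(1-p_{\ell,i},p_{\ell,i})$ under a positive $2\times2$ matrix. Its columns are within Hilbert distance $\Delta=2\log((1-\alpha)/\alpha)$. By Birkhoff's theorem [4], such a matrix contracts log-odds by the factor $\tanh(\Delta/4)=1-2\alpha$.

The partial derivatives of the log-odds of $p_{k,i+1}$ with respect to those of the $q_\ell$ are nonnegative. By concavity, their sum is

$$\frac{\sum_\ell a_{\ell k}q_\ell(1-q_\ell)}{p_{k,i+1}(1-p_{k,i+1})}\le1.$$

Thus the largest difference in log-odds between the two runs contracts by $1-2\alpha$ at each step. Finally, $d(\mu_{k,i},\mu_{k,i}')$ is at most twice that difference.

**Part (b).** Let $P$ be the chain on three labels in which labels 2 and 3 are absorbing, while label 1 stays with probability $1/4$ and otherwise moves to 3. Put $b_1=(7,1,0)$ and $b_2=(0,1,7/4)$, and define

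$$\Gamma(\nu)=\frac12\sum_{k=1}^2\frac{b_k\odot P\nu}{\langle b_k,P\nu\rangle}.$$

The point $(0,1,0)$ is fixed, and its linearization has the double eigenvalue $7/8$. The point $(1/2,0,1/2)$ is also fixed, with eigenvalues $0$ and $\frac12(\frac87+\frac{32}{49})=\frac{44}{49}$. Each point therefore has an arbitrarily small closed neighborhood that $\Gamma$ maps into its interior. Choose these neighborhoods so that $\nu(2)\ge1-\delta$ on the first and $\nu(2)\le\delta$ on the second.

Now replace the zeros in $b_1,b_2$ by $\varepsilon$. Modify $P$ so that it jumps to label 2 with probability $\varepsilon$, and to a uniform label with probability $\varepsilon^2$. For small $\varepsilon$, both neighborhoods remain invariant. The new $P$ is positive and invertible, and label 2 has stationary probability at least $1-\varepsilon\ge1-\delta$.

To realize $\Gamma$ as a filter, use states $(z,\sigma)$. The label $z$ follows $P$, and $\sigma\in\mathbb Z_q$ is redrawn uniformly at each step. This transition matrix is positive and has rank three. Let $L_k(\xi|z,\sigma)=x^{k,z}_{\xi-\sigma}$ for positive probability vectors $x^{k,z}$.

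As $x$ varies, $\sum_jx_j^\gamma$ takes every value strictly between $1$ and $q^{1-\gamma}$. Since $\gamma\neq1$, for large $q$ we can make $\sum_j(x_j^{k,z})^\gamma$ proportional to $b_k(z)$. The label marginal of the belief then evolves by $\Gamma$, whatever is observed. Take $\mathcal S=\{z=2\}$.

**Part (c).** Condition on the past at time $i$. Consider an auxiliary law $\mathbb Q$ under which each agent's next observation is drawn independently from its own predictive density in the first run, $\sum_\theta L_k(\cdot|\theta)\eta_k(\theta)$.

Since $\gamma=1$, the chain rule for KL divergence gives

$$\mathbb E_{\mathbb Q}\big[D_{\rm KL}(\psi_k\|\psi_k')\mid\text{past}\big]\le D_{\rm KL}(\eta_k\|\eta_k').$$

By joint convexity, AA does not increase the largest expected divergence. The evolution step multiplies divergences by at most the Dobrushin coefficient $\kappa(T)<1$ [18]. Hence

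$$\max_k\mathbb E_{\mathbb Q}D_{\rm KL}(\mu_{k,i+j}\|\mu'_{k,i+j})\le\kappa(T)^{j-1}\log(1/\min T).$$

Fix $\delta>0$. By the inequalities of Pinsker and Markov, there is $j$, independent of the past, such that all $\ell_1$ distances at time $i+j$ are at most $\delta$ with $\mathbb Q$-probability at least $1/2$.

By Assumption 1, the true conditional law of these $j$ rounds of observations has density at least $e^{-2KjC_L}$ with respect to $\mathbb Q$. The conditional Borel–Cantelli lemma shows that, almost surely, all distances are at most $\delta$ infinitely often. Let $\delta\to0$ along a sequence. ∎
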